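\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}

\begin{document}

\title{Resolvent and convolution formulae in ${\rm M^{\varkappa}|G^{\delta}|1|B}$:\\
a lower bound and an exceptional non-rational family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Running head:} Resolvent and convolution formulae\\
{\bf Mathematics subject classification:} 60K25; 60G40; 33D45

\begin{abstract}
For a geometric service batch $\delta$, Kadankov, Kadankova and Veraverbeke described the
${\rm M^{\varkappa}|G^{\delta}|1|B}$ queue through one resolvent sequence. We ask how far such
formulae extend. Let $h_B(k)$ be the Laplace transform of the time at which the governing process,
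started at the beginning of a service cycle, leaves $[k-B,k]$ through the lower end. A linear
combination of $m$ sequences in $k$ can represent $h_B(k)$ only if the tail of $\delta$ obeys a
linear recurrence of order $m$. Our main result concerns the formula
$h_B(k)=w_B\sum_{i\le k}u_iv_{B+1-i}$ with three arbitrary sequences. Suppose that neither $\delta$
nor the discounted number of arrivals in a service cycle has a rational generating function. Then
this formula holds if and only if the two laws belong to an explicit four-parameter family. For a
given system this happens for at most one value of the Laplace variable. The family contains queues
with exponential service, among them queues with power-law batches whose stationary law is
beta-binomial for every buffer size.
\end{abstract}

\section*{Introduction}

To choose the size of a buffer, one needs to know how losses and congestion depend on it. A formula
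built from a few sequences that do not depend on the buffer size gives this information for all
sizes at once. This article is about when such formulae exist for the
${\rm M^{\varkappa}|G^{\delta}|1|B}$ system. Batches of size $\varkappa$ arrive in a Poisson stream,
and customers who do not fit into the $B+1$ places are lost. Each service cycle lasts a time $\eta$
and removes up to $\delta$ customers.

The system is governed by a compound Poisson process minus a compound renewal process. Let $h_B(k)$
be the Laplace transform of its exit time from $[k-B,k]$, on the event of exit through the lower
end. For geometric $\delta$, Kadankov, Kadankova and Veraverbeke \cite{KKV} obtained the busy
period, the time of the first loss and the number of customers. Their starting point
\cite[Theorem 1]{KKV} is
\begin{equation}\label{kkv}
h_B(k)=Q^s_k\big/\E Q^s_{\delta+B},\qquad 0\le k\le B,
\end{equation}
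where $Q^s$ is the resolvent sequence.

We study two ways of relaxing (\ref{kkv}). The first is to allow several resolvent sequences.
Theorem \ref{t1} gives a sharp lower bound on their number, and shows that this route never leads
beyond batches with a rational generating function. The second is to let the distance to the other
boundary enter, through the \emph{convolution formula}
\begin{equation}\label{C}
h_B(k)=w_B\sum_{i=0}^k u_i\,v_{B+1-i}\qquad\text{for all }0\le k\le B.
\end{equation}
Here $u,v,w$ are arbitrary real sequences. Formula (\ref{kkv}) is the case $v\equiv1$.

The main result, Theorem \ref{t2}, finds all systems obeying (\ref{C}) in which neither $\delta$ nor
the discounted input of a service cycle is rational. They form one four-parameter family. No moment
or regularity assumption is made. The result has a negative and a positive side. For a given system,
a non-rational case of (\ref{C}) occurs for at most one value of the Laplace variable, so the
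transient theory of \cite{KKV} cannot be carried to such systems in this form. On the other hand, the
family contains new solvable queues. For example, let $a,b\in(0,1)$, let batches arrive at rate $a$,
let service be exponential with rate $b$, and let
$$
\PP[\varkappa>j]=\frac{(1-a)_j}{(1+b)_j},\qquad \PP[\delta>j]=\frac{(1-b)_j}{(1+a)_j},
$$
where $(a)_j=a(a+1)\cdots(a+j-1)$. Both tails are of order $j^{-a-b}$. With $N$ places, the
stationary law is $\binom Ni(a)_i(b)_{N-i}/(a+b)_N$, and an arriving batch suffers a loss with
probability $N!/(b+1)_N$.

Finite bulk queues are a classical subject \cite{BT}. General representations of two-sided exit laws
were given by Kemperman \cite{Kem} and by Kadankov and Kadankova \cite{KK05}, and the system dual to
that of \cite{KKV} was solved in \cite{KK10}. Much recent exact work relies on one-sided jumps or
rational transforms; see \cite{Iva,AP,BMRS}. In continuous space there are well-known non-rational
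examples. Rogozin's exit probability for stable processes \cite{Rog} is a multiple of
$B^{1-a-b}\int_0^ky^{a-1}(B-y)^{b-1}dy$, and this suggested the shape (\ref{C}). Lamperti-stable
processes have explicit exit laws as well \cite{CKP}.

The algebra behind our family is also known. The three-term recurrence of Lemma \ref{l1} is that of
Laurent biorthogonal polynomials \cite{Bax,HR}. The summation in Lemma \ref{l3} is the
biorthogonality of Pastro's polynomials \cite{Pas}; see \cite{CVZZ} for a recent account. For $q=1$
it is that of Askey's polynomials \cite{Ask}, and is related to the Duduchava--Roch formula
\cite[Theorem 6.20]{BS}. The link between exit probabilities and stationary laws is an instance of
Siegmund duality \cite{Sie}. Chihara \cite{Chi} classified orthogonal polynomials on the line whose
coefficients have the form $u_iv_{N-i}$, and Zhedanov \cite{Zhe} studied ``classical'' Laurent
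biorthogonal polynomials. These classifications do not cover (\ref{C}), which leads to a different
recurrence from Chihara's and leaves the leading coefficient of every polynomial free. To our
knowledge, the necessity part of Theorem \ref{t2} and the realisation of the family by queues are
new.

Section 1 reduces the exit problem to a Toeplitz system. Section 2 gives the lower bound, states the
classification and proves its direct part. Section 3 proves the converse. Section 4 constructs the
queues and computes their characteristics.

\section{Preliminaries and definitions}

Let $\pi(t)$ be a compound Poisson process with rate $\mu>0$ and jumps distributed as
$\varkappa\in\mathbb N=\{1,2,\dots\}$. Take an independent renewal process, started afresh at time
$0$, whose spacings are distributed as $\eta\in(0,\infty)$. Let $D(t)$ be obtained from $\pi(t)$ by
subtracting an independent copy of $\delta\in\mathbb N$ at each renewal epoch in $(0,t]$. This is the
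process $D_0(t)$ of \cite{KKV}, but the law of $\delta$ is now arbitrary.

Fix $s\ge0$. For $0\le k\le B$ let $\chi$ be the first exit time of $D$ from $[k-B,k]$, and put
$$
h_B(k)=\E\left[e^{-s\chi};\,D(\chi)<k-B\right].
$$
Set $h_B(k)=1$ for $k>B$ and $h_B(k)=0$ for $k<0$; this also defines $h_{-1}$. The discounted input
of one cycle is described by
$$
\varphi(\theta)=\sum_{i\ge0}\varphi_i\theta^i=\E\left[e^{-s\eta}\theta^{\pi(\eta)}\right].
$$
We have $\varphi_0=\E e^{-(s+\mu)\eta}>0$, and $\varphi_0+\dots+\varphi_B<1$ because $\pi(\eta)$ is
unbounded. Conditioning on the first cycle gives
\begin{equation}\label{step}
h_B(k)=\sum_{i=0}^k\varphi_i\,\E h_B(k-i+\delta),\qquad 0\le k\le B.
\end{equation}

Throughout, $N=B+1$. We work with the increments
$$
P_N(i)=h_B(i)-h_B(i-1),
$$
which vanish outside $[0,N]$ and add up to $1$. Define $T_j$ and $A_j$, $j\ge1$, by
\begin{equation}\label{AT}
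T_j=\PP[\delta\ge j],\qquad
A(\theta)=\sum_{j\ge1}A_j\theta^{j-1}=\frac{1/\varphi(\theta)-1}{1-\theta}.
\end{equation}
Then $A_1=1/\varphi_0-1>0$, while the other $A_j$ may have either sign. For a finitely supported
sequence $g$ put
$$
L_kg=\sum_{i<k}g(i)A_{k-i}-\sum_{i\ge k}g(i)T_{i-k+1}=\sum_ig(i)c_{k-i},
$$
where $c_m=A_m$ for $m\ge1$ and $c_m=-T_{1-m}$ for $m\le0$. The shift $Sg(i)=g(i-1)$ satisfies
$L_kS=L_{k-1}$.

\begin{lemma}\label{l1}
The following statements hold.
\begin{itemize}
\item[\rm(i)] $P_N\ge0$, $P_N(0)>0$ and $P_N(N)>0$. Also $P_N(i)>0$ if $i\ge0$ and
$\PP[\delta=N-i]>0$.
\item[\rm(ii)] A sequence $g$ supported in $[0,N]$ satisfies $L_kg=0$ for $1\le k\le N$ if and only
if it is a multiple of $P_N$.
\item[\rm(iii)] Let $F_n$ be a positive multiple of $P_n$ for each $n\ge0$. Then for $n\ge2$
\begin{equation}\label{rec}
F_n=\alpha_nSF_{n-1}+\beta_nF_{n-1}-\gamma_nSF_{n-2},
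\end{equation}
where $\alpha_n=F_n(n)/F_{n-1}(n-1)$, $\beta_n=F_n(0)/F_{n-1}(0)$ and $\gamma_n>0$. Moreover,
\begin{equation}\label{flux}
\alpha_nL_0F_{n-1}=\gamma_nL_0F_{n-2},\qquad \beta_nL_nF_{n-1}=\gamma_nL_{n-1}F_{n-2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) If a path leaves an interval through the lower end, it also leaves the interval shifted up by
one through the lower end, and no later. Hence $P_N\ge0$. Paths without arrivals in the first $N$
cycles give $h_B(0)\ge\varphi_0^N$, and (\ref{step}) gives $h_B(B)<1$. Taking differences in
(\ref{step}) shows that $P_N(i)\ge\varphi_0\PP[\delta=N-i]P_N(N)$ for $1\le i\le B$.

(ii) Put $\bar g(k)=\sum_{i\le k}g(i)$ and $\hat g(k)=\E\bar g(k+\delta)$ for $k\ge0$. In terms of
generating functions, $\bar g$ solves (\ref{step}) if and only if $\bar g\equiv\varphi\hat g$ modulo
$\theta^N$. This is the same as $Ag\equiv\hat g-\bar g$. Since
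$$
\hat g(k-1)-\bar g(k-1)=\sum_{i\ge k}g(i)T_{i-k+1},
$$
it means that $L_kg=0$ for $1\le k\le N$. If this holds, then $\bar g-\bar g(N)h_B$ solves
(\ref{step}) and vanishes for $k>B$. It is therefore zero, because $\varphi_0+\dots+\varphi_B<1$.

(iii) The sequence $F_n-\alpha_nSF_{n-1}-\beta_nF_{n-1}$ is supported in $[1,n-1]$ and is
annihilated by $L_2,\dots,L_{n-1}$. By (ii) it is a multiple of $SF_{n-2}$. Applying $L_1$ and $L_n$
to (\ref{rec}) gives (\ref{flux}). Finally, $L_0F_m<0$ for all $m$, so $\gamma_n>0$.
\end{proof}

Call a sequence $t$ \emph{recurrent} if $\sum_{i=0}^me_it_{k-i}=0$ for all large $k$, with constants
$e_i$ and $e_0=1$. This is equivalent to rationality of its generating function. By (\ref{AT}), $T$
is recurrent exactly when $\E\theta^\delta$ is rational, and $A$ is recurrent exactly when $\varphi$
is rational.

\begin{lemma}\label{l2}
Fix $m$ and a sequence $(t_l)_{l\ge1}$. Suppose that for arbitrarily large $n$ the equations
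$\sum_{i=0}^me_it_{l+i}=0$, $1\le l\le n$, have a solution $e\ne0$. Then one vector $e\neq0$
satisfies them for all $l\ge1$.
\end{lemma}

\begin{proof}
The solution spaces form a decreasing chain of nonzero subspaces of $\mathbb R^{m+1}$.
\end{proof}

The \emph{order} $d$ of $\delta$ is the least $m$ for which such a vector exists for the sequence
$T$. Thus $d=1$ for geometric $\delta$, and $d<\infty$ exactly when $\E\theta^\delta$ is rational.

\section{Two-sided problems for the process $D(t)$}

\subsection{Number of resolvent sequences}

For $s>0$ let $h^*_B(k)$ be the Laplace transform of the time until the queue empties, when a
service cycle begins with $k\le B$ free places. Put $h_B^*(k)=1$ for $k>B$. Then
\begin{equation}\label{stepb}
h^*_B(k)=\sum_{i\ge0}\varphi_i\,\E h^*_B\big((k-i)^++\delta\big),\qquad0\le k\le B.
\end{equation}
For geometric $\delta$, this too is a function of $k$ times a function of $B$
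\cite[Corollary 1]{KKV}.

\begin{theorem}\label{t1}
Let $\varkappa,\eta,\delta$ be arbitrary.
\begin{itemize}
\item[\rm(i)] Suppose that for one $s\ge0$ we have $h_B(k)=\sum_{i=1}^mC_i(B)Q_i(k)$ for all
$0\le k\le B$. Then $m\ge d$. The same is true of $h^*_B(k)$ with $s>0$.
\item[\rm(ii)] If $d<\infty$, then $h_B(k)$ has such a representation with $m=d$ for every $s\ge0$
except at most one.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $f_B$ be either $h_B$ or $h_B^*$, so that $f_B(B)<1$. For each $n$, some combination
$g=\sum_{i=0}^me_if_{n+i}$ with $e\ne0$ vanishes on $[0,n]$. By (\ref{step}) or (\ref{stepb}) and
induction on $k$, we get $\E g(k+\delta)=0$ for $0\le k\le n$. With $l=n+1-k$ this reads
$$
\sum_{i=0}^m\big(g(n+i+1)-g(n+i)\big)T_{l+i}=0,\qquad 1\le l\le n+1.
$$
For the largest $i$ with $e_i\ne0$, the coefficient of $T_{l+i}$ is $e_i(1-f_{n+i}(n+i))\ne0$.
Lemma \ref{l2} gives $d\le m$.

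(ii) Let $e$ give the relation of order $d$. Put $R(\theta)=\sum e_i\theta^i$ and
$T(\theta)=\sum_{j\ge1}T_j\theta^{-j}$, so that $R_1=RT$ is a polynomial. Let
$P(\theta)=\sum P_N(i)\theta^i$, and let $G$ be the polynomial part of $PT$. Then
$\Lambda=R_1P-RG=R(PT-G)$ is a polynomial of degree less than $d$. Lemma \ref{l1}(ii) says that
$AP\equiv G$ modulo $\theta^N$, whence $(R_1-RA)P\equiv\Lambda$. If $R_1-RA$ has a nonzero constant
term, then $h_B$ is on $[0,B]$ a combination of $d$ shifts of the coefficient sequence of
$[(1-\theta)(R_1-RA)]^{-1}$.

That constant term is $\sum_{i\ge1}e_iT_i-e_0A_1$. If $e_0=0$, it is nonzero by the minimality of
$d$. If $e_0\ne0$, it vanishes for at most one $s$, since $A_1$ is strictly increasing in $s$.
\end{proof}

\subsection{The convolution formula}

For $q\in(-1,1]$, $q\ne0$, and $m\in\mathbb Z$, let $[m]=(1-q^m)/(1-q)$, with $[m]=m$ if $q=1$.
Write $[m]!=[1]\cdots[m]$. For real $p,\sigma,\tau$ put
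$$
U_m=p+\sigma[m],\qquad V_m=1+\tau[m].
$$
We call $(q,p,\sigma,\tau)$ \emph{allowed} if $U_m>0$ and $V_m>0$ for all $m\ge0$. The exceptional
family is defined by $A_1=p$, $T_1=1$ and
\begin{equation}\label{fam}
A_{j+1}=\frac{\sigma[j]-pq^j}{1+\tau[j]}\,A_j,\qquad
T_{j+1}=\frac{\tau[j]-q^j}{p+\sigma[j]}\,T_j,\qquad j\ge1.
\end{equation}
With it we associate
\begin{equation}\label{uv}
u^\circ_k=\frac{U_0\cdots U_{k-1}}{[k]!},\qquad v^\circ_k=\frac{V_0\cdots V_{k-1}}{[k]!},\qquad
Z_N=\sum_{i=0}^Nu^\circ_iv^\circ_{N-i}.
\end{equation}

\begin{theorem}\label{t2}
Fix $s\ge0$ and suppose that neither $\E\theta^\delta$ nor $\varphi(\theta)$ is rational.
\begin{itemize}
\item[\rm(i)] Formula (\ref{C}) holds for some real sequences $u,v,w$ if and only if the sequences
(\ref{AT}) satisfy $A_1=p$ and (\ref{fam}) for some allowed $(q,p,\sigma,\tau)$.
\item[\rm(ii)] In that case
$h_B(k)=Z_{B+1}^{-1}\sum_{i=0}^ku^\circ_iv^\circ_{B+1-i}$ for $0\le k\le B$.
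\item[\rm(iii)] In that case the law of $\delta$ determines all four parameters, and hence
determines $\varphi$.
\end{itemize}
\end{theorem}

The direct part rests on the following form of Pastro's identity. We include a proof, since no
convergence conditions on the parameters are available here.

\begin{lemma}\label{l3}
Let the parameters be allowed, and let $c_m$ be formed from the sequences (\ref{fam}). Then
$\sum_{i=0}^Nu^\circ_iv^\circ_{N-i}c_{k-i}=0$ for $1\le k\le N$.
\end{lemma}

\begin{proof}
The numerators in (\ref{fam}) equal $-q^jU_{-j}$ and $-q^jV_{-j}$. Hence for $m\ge0$
$$
c_m=(-1)^{m+1}q^{\binom m2}\prod_{l=0}^{m-1}\frac{U_{-l}}{V_l},\qquad
c_{-m}=(-1)^{m+1}q^{\binom{-m}2}\prod_{l=1}^{m}\frac{V_{-l}}{U_l}.
$$
Both for $i\le k$ and for $i>k$ this gives
$$
u^\circ_iv^\circ_{N-i}c_{k-i}=(-1)^{k+1}p\,q^{\binom k2}\,
\frac{(-1)^iq^{\binom i2}}{[i]!\,[N-i]!}\,
\prod_{l=1}^{k-1}\big(q^{-i}U_{i-l}\big)\prod_{l=k}^{N-1}V_{l-i}.
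$$
For $q\ne1$ the two products together form a polynomial of degree at most $N-1$ in $q^{-i}$. By the
$q$-binomial theorem,
$$
\sum_{i=0}^N\frac{(-1)^iq^{\binom i2}[N]!}{[i]!\,[N-i]!}\,\theta^i=\prod_{l=0}^{N-1}(1-q^l\theta),
$$
which vanishes at $\theta=1,q^{-1},\dots,q^{1-N}$. So the sum is zero. For $q=1$ the sum is an
$N$th difference of a polynomial in $i$ of degree less than $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}, except for the necessity in {\rm(i)}]
Under (\ref{fam}), Lemmas \ref{l3} and \ref{l1}(ii) give $P_N(i)=u^\circ_iv^\circ_{N-i}/Z_N$. This
proves (ii) and the sufficiency in (i).

For (iii), all $T_j$ are positive, since $T$ is not recurrent. We have $T_{j+1}/T_j=R([j])$, where
\begin{equation}\label{R}
R(x)=\frac{(\tau+1-q)x-1}{p+\sigma x}.
\end{equation}
The function $R$ is not constant, as $\delta$ is not geometric. So the first four ratios
$T_{j+1}/T_j$ have the same cross-ratio as $[1],[2],[3],[4]$, namely $(1+q)^2/(1+q+q^2)$. This is
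strictly increasing on $(-1,1]$, and so it determines $q$. Three values then determine $R$, and $R$
determines $p,\sigma,\tau$.
\end{proof}

\begin{corollary}\label{c1}
Fix a system in which $\E\theta^\delta$ is not rational. Among the values $s\ge0$ for which
$\varphi$ is not rational, at most one admits a formula (\ref{C}), even if $u,v,w$ may depend on $s$.
\end{corollary}

\begin{proof}
The law of $\delta$ determines $p=1/\E e^{-(s+\mu)\eta}-1$, which is strictly increasing in $s$.
\end{proof}

\begin{remark}\rm
Neither hypothesis of Theorem \ref{t2} can be dropped. For geometric $\delta$, formula (\ref{C})
holds with any input, by (\ref{kkv}). For $\varkappa=1$, exponential $\eta$ and $s=0$, we have
$A_j=0$ for $j\ge2$. Then $P_N(N-r)/P_N(N)$ does not depend on $N\ge r$, and (\ref{C}) holds with
$u\equiv1$ for any $\delta$. We do not list all rational cases of (\ref{C}), and we make no claim
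about formulae of other shapes.
\end{remark}

\section{Necessity of the exceptional family}

In this section (\ref{C}) holds, and neither $A$ nor $T$ is recurrent. Thus
$P_N(i)=w_{N-1}u_iv_{N-i}$ for $0\le i<N$. By Lemma \ref{l1}(i), none of the numbers $u_i$
$(i\ge0)$, $v_r$ $(r\ge1)$ and $w_B$ is zero. Passing to absolute values, we take them all positive.

Put $F_0=P_0$ and $F_N=P_N/w_{N-1}$. Nothing is assumed about the last entries $z_N=F_N(N)>0$. Write
$$
x_k=u_k/u_{k-1}\quad(k\ge1),\qquad y_r=v_r/v_{r-1}\quad(r\ge2).
$$
In (\ref{rec}) we then have $\alpha_n=z_n/z_{n-1}$ and $\beta_n=y_n$. For $n\ge3$, the entries
$1\le k\le n-2$ and $k=n-1$ of (\ref{rec}) give
\begin{align}
y_nu_k-\gamma_nu_{k-1}&=y_{n-k}(u_k-\alpha_nu_{k-1}),\qquad 1\le k\le n-2,\label{E1}\\
y_nz_{n-1}-\gamma_nz_{n-2}&=v_1(u_{n-1}-\alpha_nu_{n-2}).\label{E2}
\end{align}
With $\Delta_n=\alpha_ny_n-\gamma_n$, equation (\ref{E1}) becomes
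\begin{equation}\label{hyp}
(x_k-\alpha_n)(y_{n-k}-y_n)=\Delta_n,\qquad1\le k\le n-2.
\end{equation}
So the points $(x_k,y_{n-k})$ lie on a hyperbola. We shall show that these hyperbolas do not
degenerate, that $x$ is an orbit of one M\"obius map, and that $z$ is proportional to $u$.

\subsection{Exclusion of recurrent sequences}

\begin{lemma}\label{l4}
Neither $u$ nor $v$ is recurrent. In particular, neither $x$ nor $y$ is eventually periodic.
\end{lemma}

\begin{proof}
Suppose that $\sum_{i=0}^me_iv_{r-i}=0$ for $r\ge K$, where $K>m$ and $e_0=1$. For large $N$ let
$g=\sum_ie_iF_{N-i}$. Then $g$ vanishes on $[0,N-K]$, $g(N)=z_N\ne0$, and $L_kg=0$ for
$1\le k\le N-m$. Hence
$$
\sum_{i=0}^{K-1}g(N-K+1+i)\,T_{l+i}=0,\qquad 1\le l\le N-K+1.
$$
By Lemma \ref{l2}, $T$ is recurrent, a contradiction.

Now suppose that $\sum_{i=0}^me_iu_{k-i}=0$ for $k\ge K$, with $K>m$ and $e_0=1$. Let
$g_N=\sum_ie_iS^iF_{N-i}$. Then $g_N$ vanishes on $[K,N-1]$, $g_N(0)\ne0$, and $L_kg_N=0$ for
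$m<k\le N$. Hence
$$
\sum_{i=0}^{K-1}g_N(i)A_{k-i}=g_N(N)\,T_{N-k+1},\qquad K\le k\le N.
$$
If $g_N(N)=0$ for infinitely many $N$, then $A$ is recurrent by Lemma \ref{l2}. Otherwise, for all
large $n$, the $K+1$ vectors $(T_{N-k+1})_{K\le k\le n}$ with $N=n,\dots,n+K$ lie in the span of the
$K$ vectors $(A_{k-i})_{K\le k\le n}$. They are linearly dependent, so $T$ is recurrent by Lemma
\ref{l2}. Both conclusions are excluded.
\end{proof}

\subsection{Exclusion of degenerate hyperbolas}

Call $n\ge3$ \emph{regular} if $\Delta_n\ne0$, and \emph{singular} otherwise. By (\ref{hyp}), a
regular $n$ has the following properties, where $1\le k,l\le n-2$:
\begin{equation}\label{reg}
\alpha_n\ne x_1,\qquad y_n\notin\{y_2,\dots,y_{n-1}\},\qquad x_k=x_l\iff y_{n-k}=y_{n-l}.
\end{equation}

\begin{lemma}\label{l5}
The $x_k$ are distinct, the $y_r$ are distinct, and every $n\ge4$ is regular.
\end{lemma}

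\begin{proof}
Put $X=x_1$, and let $j\ge2$ be the first index with $x_j\ne X$. It exists by Lemma \ref{l4}.

\emph{Step 1: singular indices.} If $y_{n-j}=\dots=y_{n-1}$, then (\ref{hyp}) with $k=1$ and $k=j$
forces $y_n=y_{n-1}$. By induction $y$ would be eventually constant. So $y$ never has $j$ equal
consecutive terms. If $n\ge j+2$ is singular and $\alpha_n\ne X$, then (\ref{hyp}) gives
$y_{n-j+1}=\dots=y_n$, which is impossible. Thus for singular $n\ge j+2$,
\begin{equation}\label{sing}
\alpha_n=X,\qquad y_{n-k}=y_n\ \text{ whenever } k\le n-2 \text{ and } x_k\ne X.
\end{equation}

Suppose that the $y_r$ are distinct. Then (\ref{sing}) with $k=j$ shows that all $n\ge j+2$ are
regular. By (\ref{reg}) the $x_k$ are distinct, so $j=2$ and the lemma follows. We therefore assume
that $y_r=y_{r'}$ for some $r<r'$, and derive a contradiction.

\emph{Step 2: a periodic pattern.} There are infinitely many singular $n$, since otherwise
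$x_{n-r}=x_{n-r'}$ for all large $n$. There are infinitely many regular $n$, since otherwise
$y_n=y_{n-j}$ for all large $n$.

Choose $l>j$ with $x_l\ne X$. If $n\ge l+2$ is singular, then $y_{n-j}=y_n=y_{n-l}$, so $n-j$ is
singular by (\ref{reg}). Hence each residue class modulo $j$ is eventually regular or eventually
singular, and both kinds occur. By (\ref{sing}), $y$ is eventually constant on each singular class.

For large regular $n$, (\ref{reg}) gives $y_{n-1}=\dots=y_{n-j+1}$. One of these indices lies in a
singular class, so the common value $Y$ has occurred before all of them. All these indices are
therefore singular. So exactly one class is regular, and for large $m$ we have $y_m=Y$ exactly when
$m$ is outside that class.

Comparing the indices $k$ and $1$ in (\ref{reg}), for large regular $n$, shows that $x_k=X$ if and
only if $j\nmid k$. This holds for every $k\ge1$. For such an $n$ the index $n+1$ is singular, so
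$\alpha_{n+1}=X$ and $\gamma_{n+1}=Xy_{n+1}$. Equation (\ref{E2}) at $n+1$ reads
$$
v_1u_{n-1}(x_n-X)=y_{n+1}z_{n-1}(\alpha_n-X)\ne0.
$$
Hence $j\mid n$. Using (\ref{reg}) once more, we conclude that
\begin{equation}\label{sieve}
x_k=X\iff j\nmid k\quad(k\ge1),\qquad y_r=Y\iff j\nmid r\quad(r\ge2).
\end{equation}

\emph{Step 3: the last entries.} For every $n\ge j+2$ we have
$(x_{n-1}-\alpha_n)(Y-y_n)=\Delta_n$. Indeed, if $j\mid n$, this is (\ref{hyp}) with $k=1$. If
$j\nmid n$, then $y_n=Y=y_{j+1}$, so $n$ is singular and both sides vanish. Equivalently,
\begin{equation}\label{virt}
y_nu_{n-1}-\gamma_nu_{n-2}=Y(u_{n-1}-\alpha_nu_{n-2}).
\end{equation}
Put $\varepsilon_k=Yz_k-v_1u_k$. By (\ref{E2}) and (\ref{virt}),
$y_n\varepsilon_{n-1}=\gamma_n\varepsilon_{n-2}$ for $n\ge j+2$.

Let $n$ be a large multiple of $j$. Then $\alpha_{n-1}=x_{n-1}=X$, so
$\varepsilon_{n-1}=X\varepsilon_{n-2}$. Also $y_nX-\gamma_n=Y(X-\alpha_n)\ne0$ by (\ref{virt}).
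Therefore $\varepsilon_{n-2}=0$. Since all $\gamma_n$ are positive, downward induction gives
$\varepsilon_j=0$.

\emph{Step 4: a contradiction in signs.} Let $g=F_{j+1}-YF_j$. For $0\le k<j$ we have
$g(k)=u_kv_{j-k}(y_{j+1-k}-Y)$, and $g(j)=-\varepsilon_j=0$. By (\ref{sieve}), $g$ is supported on
$\{1,j+1\}$, and $g(j+1)=z_{j+1}>0$. The equations $L_1g=0$ and $L_2g=0$ become
$$
g(1)=-z_{j+1}T_{j+1},\qquad g(1)A_1=z_{j+1}T_j.
$$
They are incompatible, because $A_1$, $T_j$ and $T_{j+1}$ are positive.
\end{proof}

\subsection{Identification of the sequences}

Put $x_0=\infty$. By Lemma \ref{l5}, for $n\ge4$ the function
$$
M_n(x)=\frac{y_nx-\gamma_n}{x-\alpha_n}=y_n+\frac{\Delta_n}{x-\alpha_n}
$$
is an invertible real M\"obius map, and $M_n(x_k)=y_{n-k}$ for $0\le k\le n-2$. So
$M_{n+1}^{-1}M_n$ sends $x_k$ to $x_{k+1}$ for $0\le k\le n-2$. A M\"obius map is determined by its
values at $x_0,x_1,x_2$. Hence this map does not depend on $n$. Calling it $H$, we have
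\begin{equation}\label{H}
x_k=H^k(\infty),\qquad M_n=M_{n+1}H,\qquad \alpha_{n+1}=H(\alpha_n)\qquad(k\ge0,\ n\ge4).
\end{equation}

\begin{lemma}\label{l6}
We have $\alpha_k=x_k$ for $k\ge4$. The number $y_1=M_{k+1}(x_k)$ is positive and independent of
$k\ge4$. With $v_0=v_1/y_1$, we have $z_k=u_kv_0$ for $k\ge3$.
\end{lemma}

\begin{proof}
Suppose first that $\alpha=\alpha_4$ is fixed by $H$. Then $\alpha_n=\alpha$ for $n\ge4$, and
comparing residues in (\ref{H}) gives $\Delta_{n+1}=H'(\alpha)\Delta_n$. By (\ref{E2}),
$v_1(u_{n-1}-\alpha u_{n-2})=z_{n-2}\Delta_n$ for $n\ge5$. The right-hand side is a geometric
sequence, so $u$ is recurrent, contrary to Lemma \ref{l4}.

Next, $H$ cannot interchange two points, since it would then be an involution and $x_2$ would be
$\infty$. Thus $\alpha_k$ differs from $\alpha_{k+1}$ and $\alpha_{k+2}$ for $k\ge4$. By (\ref{H}),
the numbers
$$
Y_1=M_{k+1}(\alpha_k),\qquad Y_2=M_{k+2}(\alpha_k)
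$$
are finite and independent of $k\ge4$. Since $\alpha_k=z_k/z_{k-1}$, this means that
\begin{equation}\label{Y}
y_{k+i}z_k-\gamma_{k+i}z_{k-1}=Y_i(z_k-\alpha_{k+i}z_{k-1}),\qquad i=1,2,\quad k\ge4.
\end{equation}
By (\ref{E2}) and (\ref{Y}) with $i=1$, the sequence $g_k=v_1u_k-Y_1z_k$ satisfies
$g_k=\alpha_{k+1}g_{k-1}$. So does $z_{k+1}$. Hence, for some constant $C$,
\begin{equation}\label{uz}
v_1u_k=Y_1z_k+Cz_{k+1},\qquad k\ge3.
\end{equation}
In particular, $z$ is not recurrent, because $u$ is not.

Now take $n=k+2$ in (\ref{E1}) and multiply by $v_1$. Substitute (\ref{uz}) on the left, and use
(\ref{Y}) with $(k,2)$ and with $(k+1,1)$ in place of $(k,i)$. The result is that
$$
g'_k=y_2v_1u_k-Y_1Y_2z_k-CY_1z_{k+1}=Y_1(y_2-Y_2)z_k+C(y_2-Y_1)z_{k+1}
$$
satisfies $g'_k=\alpha_{k+2}g'_{k-1}$ for $k\ge4$. So $g'_k$ is a constant multiple of $z_{k+2}$.
As $z$ is not recurrent,
$$
Y_1(y_2-Y_2)=0,\qquad C(y_2-Y_1)=0.
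$$
If $Y_1=0$, then $C=0$, which contradicts (\ref{uz}). Therefore $Y_2=y_2$. This says that
$M_{k+2}(\alpha_k)=M_{k+2}(x_k)$, so $\alpha_k=x_k$. It follows that
$Y_1=M_{k+1}(x_k)\ne M_{k+1}(x_{k-1})=y_2$. Hence $C=0$, and (\ref{uz}) completes the proof, with
$y_1=Y_1$.
\end{proof}

\begin{proof}[Proof of the necessity in Theorem \ref{t2}{\rm(i)}]
Define $M_n=M_4H^{4-n}$ also for $0\le n\le3$. Then $y_r=M_0(H^{-r}(\infty))$ for all $r\ge1$. By
Lemma \ref{l6}, $M_0(\infty)=M_4(x_4)=\infty$, so $M_0$ is affine.

We first show that $F_N$ equals $\tilde F_N=(u_iv_{N-i})_{0\le i\le N}$ for all $N\ge1$. For
$N\ge3$ this is Lemma \ref{l6}. For $n\ge2$, the map $M_n$ has its pole at $x_n$ and sends $x_k$ to
$y_{n-k}$ for $0\le k<n$. Write it as $(y_nx-\tilde\gamma_n)/(x-x_n)$. Entry by entry, we get
$$
\tilde F_n=x_nS\tilde F_{n-1}+y_n\tilde F_{n-1}-\tilde\gamma_nS\tilde F_{n-2}.
$$
Comparison with (\ref{rec}) for $n=4$ gives $\gamma_4F_2=\tilde\gamma_4\tilde F_2$. The entries at
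$0$ agree and $\gamma_4>0$, so $F_2=\tilde F_2$. The same argument with $n=3$ gives
$F_1=\tilde F_1$.

A real M\"obius map without a real fixed point is conjugate to a rotation of
$\mathbb R\cup\{\infty\}$, so its orbits are finite or dense. The orbit $(x_k)$ is infinite and has
no negative term. Hence the fixed points of $H$ are real. The multipliers at two distinct fixed
points are reciprocal, and at a double fixed point the multiplier is $1$. So we can choose a fixed
point $\omega$ with $|H'(\omega)|\ge1$. It differs from $\infty$ and from $x_1$.

In the coordinate $\xi=(x_1-\omega)/(x-\omega)$, the map $H$ fixes $\infty$ and sends $0$ to $1$.
So it is $\xi\mapsto1+q\xi$ with $q=1/H'(\omega)$. Here $0<|q|\le1$, and $q\ne-1$ because the orbit
is infinite. Therefore
$$
H^m(\infty)=\omega+\frac{x_1-\omega}{[m]},\qquad m\in\mathbb Z,\ m\neq0.
$$
Since $1/[-r]=1-q-1/[r]$ and $M_0$ is affine, both $x_k$ and $y_k$ are affine functions of $1/[k]$.
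Also $[k]=1+q[k-1]$. So there are real $p,\sigma,\tau$ with
$$
\frac{x_k}{y_1}=\frac{p+\sigma[k-1]}{[k]},\qquad
\frac{y_k}{y_1}=\frac{1+\tau[k-1]}{[k]},\qquad k\ge1.
$$
These parameters are allowed, because $x_k,y_k>0$. Thus $P_N(i)=u^\circ_iv^\circ_{N-i}/Z_N$ for all
$0\le i\le N$.

Finally, the sequences $P_N$ and the value $T_1=1$ determine $A$ and $T$. Indeed, $L_1P_1=0$ gives
$A_1$. For $N\ge2$, the equation $L_1P_N=0$ gives $T_N$, and $L_NP_N=0$ gives $A_N$, in terms of
earlier values. By Lemma \ref{l3}, the sequences (\ref{fam}) solve the same equations. So they
coincide with $A$ and $T$.
\end{proof}

\section{Applications for the ${\rm M^{\varkappa}|M^{\delta}|1|B}$ system}

Let $\eta$ be exponential with rate $\nu$. Then
$1/\varphi(\theta)=1+(s+\mu-\mu\E\theta^\varkappa)/\nu$, so
\begin{equation}\label{exp}
A_j=\big(s+\mu\PP[\varkappa\ge j]\big)/\nu.
\end{equation}
The number of customers is a Markov chain on $\{0,\dots,N\}$. It jumps from $i$ to
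$\min(i+\varkappa,N)$ at rate $\mu$, and to $(i-\delta)^+$ at rate $\nu$.

\subsection{Non-rational batch sizes}

Consider parameters with $p>0$, $\sigma>pq$, $\tau>q$, and
\begin{equation}\label{adm}
\text{either}\quad 0<q<1,\ \ -p(1-q)<\sigma-\tau<1-q,\qquad\text{or}\quad q=1,\ \ \sigma=\tau.
\end{equation}
They are allowed. The first alternative gives an open subset of $\mathbb R^4$, which contains
$(q,p,\sigma,\tau)=(\frac12,1,1,1)$.

\begin{lemma}\label{l7}
For these parameters, (\ref{fam}) defines laws on $\mathbb N$ by $\PP[\varkappa\ge j]=A_j/p$ and
$\PP[\delta\ge j]=T_j$. Neither law has a rational generating function. With $\mu/\nu=p$ and $s=0$,
the system satisfies (\ref{C}).
\end{lemma}

\begin{proof}
The function $R$ in (\ref{R}) has a negative pole and a positive zero, and it increases on
$(0,\infty)$. The same is true of $((\sigma+p(1-q))x-p)/(1+\tau x)$, whose value at $[j]$ is
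$A_{j+1}/A_j$. So both ratios in (\ref{fam}) increase with $j$, and they are positive at $j=1$. For
$q<1$ their limits are $\sigma/(\tau+1-q)<1$ and $\tau/(\sigma+p(1-q))<1$. For $q=1$ put
$a=p/\tau$ and $b=1/\tau$. The ratios are then $(j-a)/(j+b)$ and $(j-b)/(j+a)$. In both cases $A_j$
and $T_j$ decrease to $0$.

Suppose that $\sum_{i=0}^me_iT_{j+i}=0$ for all large $j$, with $e_m\ne0$. Then $m\ge1$. Dividing
by $T_j$, we see that the rational function
$$
\sum_{i=0}^me_i\prod_{l=0}^{i-1}R\big([l]+q^lx\big)
$$
vanishes at infinitely many points $x=[j]$, and hence identically. Choose $x$ so that
$[m-1]+q^{m-1}x$ is the pole of $R$. The map $\xi\mapsto(\xi-1)/q$ decreases negative numbers, so
the arguments with $l<m-1$ lie to the left of the pole. There $R$ is finite and nonzero. Thus
exactly one term of the sum has a pole at $x$, a contradiction. The same argument applies to $A$.
The last assertion follows from (\ref{exp}) and Theorem \ref{t2}.
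\end{proof}

\begin{remark}\rm
The single value of $s$ in Corollary \ref{c1} can be positive. Replace (\ref{adm}) by $0<q<1$ and
$\sigma-\tau=1-q$. Then $A_{j+1}/A_j$ increases to $1$ geometrically fast, so $A_j$ decreases to a
limit $A_\infty>0$. Equation (\ref{exp}) holds with $s=\nu A_\infty$, $\mu=\nu(p-A_\infty)$ and
$\PP[\varkappa\ge j]=(A_j-A_\infty)/(p-A_\infty)$. The proof of non-rationality is unchanged.
\end{remark}

\subsection{Number of customers, losses and busy period}

Let $\mathfrak b_r$ be the time until the system empties, and $\mathfrak l_r$ the time of the first
loss, when there are $r$ customers at time $0$. Put
$$
W_m=\sigma\tau[m]+\sigma+p\tau+p(1-q).
$$

\begin{theorem}\label{t3}
Consider a system from Lemma \ref{l7}, with $\mu/\nu=p$, $s=0$ and any $B\ge0$.
\begin{itemize}
\item[\rm(i)] The stationary probability of $i$ customers is $P_N(i)=u^\circ_iv^\circ_{N-i}/Z_N$.
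\item[\rm(ii)] In the stationary regime, an arriving batch loses at least one customer with
probability $Z_N^{-1}\prod_{m=0}^{N-1}W_m/V_{m+1}$.
\item[\rm(iii)] For $1\le r\le N$, with $h$ as in Theorem \ref{t2}(ii),
$$
\E\mathfrak b_1=\frac{Z_B}{\nu}\prod_{m=0}^{B-1}\frac{U_{m+1}}{W_m},\qquad
\E\mathfrak b_r=\frac{\E\mathfrak b_1}{P_N(N)}\sum_{k=N-r}^B\big(h_{B-1}(k)-h_B(k)\big).
$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) By (\ref{exp}), the equation $L_kg=0$ says that the flows between $\{0,\dots,k-1\}$ and
$\{k,\dots,N\}$ balance. So the stationary law is $P_N$, by Lemma \ref{l1}(ii).

(ii) Apply Lemma \ref{l1}(iii) to $F_n=Z_nP_n$. Here $\alpha_n=U_{n-1}/[n]$ and
$\beta_n=V_{n-1}/[n]$. The entry of (\ref{rec}) at $1$ gives
$$
\gamma_n=(\alpha_n-p)\frac{V_{n-2}}{[n-1]}+p\beta_n
=\frac{(\sigma-pq)V_{n-2}+pV_{n-1}}{[n]}=\frac{W_{n-2}}{[n]}.
$$
Since $L_1F_0=p$ and $L_0F_0=-1$, equations (\ref{flux}) yield
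\begin{equation}\label{prod}
L_{n+1}F_n=p\prod_{m=0}^{n-1}\frac{W_m}{V_{m+1}},\qquad
L_0F_n=-\prod_{m=0}^{n-1}\frac{W_m}{U_{m+1}}.
\end{equation}
Poisson arrivals see the stationary law. The required probability is therefore
$\sum_iP_N(i)\PP[\varkappa>N-i]=L_{N+1}F_N/(pZ_N)$.

(iii) Put $g(k)=\E\mathfrak b_{N-k}-\E\mathfrak b_{N-k-1}$ for $0\le k\le B$, with
$\mathfrak b_0=0$. The first-step equations for the mean hitting times of $0$ have a unique
solution. In terms of $g$ they read $L_kg=-1/\nu$ for $0\le k\le B$.

The sequence $G=h_{B-1}-h_B$ is supported in $[0,B]$. It satisfies $G(B)=P_N(N)$ and
$G-SG=P_B-P_N$. By Lemma \ref{l1}(ii), $L_kG$ is the same for all $0\le k\le B$. The common value is
$$
\sum_{k=0}^BP_B(B-k)L_kG=\sum_{i=0}^BG(i)L_{B-i}P_B=G(B)L_0P_B.
$$
Hence $g=-G/(\nu G(B)L_0P_B)$. It remains to use (\ref{prod}) and to sum over $k$.
\end{proof}

\subsection{The system with power-law batches}

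\begin{corollary}\label{c2}
Let $a,b\in(0,1)$, let service be exponential with $\mu/\nu=a/b$, and let
$$
\PP[\varkappa>j]=\frac{(1-a)_j}{(1+b)_j},\qquad \PP[\delta>j]=\frac{(1-b)_j}{(1+a)_j},\qquad j\ge0.
$$
Then the following hold for every $N=B+1\ge1$.
\begin{itemize}
\item[\rm(i)] The stationary law is $P_N(i)=\binom Ni(a)_i(b)_{N-i}/(a+b)_N$, and an arriving batch
suffers a loss with stationary probability $N!/(b+1)_N$.
\item[\rm(ii)] For $1\le r\le N$,
$$
\E\mathfrak b_r=\frac1\nu\sum_{i=0}^{r-1}\frac{(b)_i\,(a+1)_{B-i}}{i!\,(B-i)!},\qquad
\text{and in particular}\quad \E\mathfrak b_N=\frac{(a+b+1)_B}{\nu\,B!}.
$$
\item[\rm(iii)] For $0\le r\le N$,
$$
\E\mathfrak l_r=\frac1\mu\sum_{i=0}^{N-r}\frac{(a)_i\,(b+1)_{N-i}}{i!\,(N-i)!},\qquad
\text{and in particular}\quad \E\mathfrak l_0=\frac{(a+b+1)_N}{\mu\,N!}.
$$
\end{itemize}
\end{corollary}

\begin{proof}
Take $q=1$, $p=a/b$ and $\sigma=\tau=1/b$ in Theorem \ref{t3}. Then $U_m=(a+m)/b$, $V_m=(b+m)/b$
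and $W_m=(a+b+m)/b^2$. Vandermonde's identity gives $Z_N=(a+b)_N/(b^NN!)$. This yields (i) and
$\E\mathfrak b_1=(a+1)_B/(\nu B!)$.

The law $P_N$ is that of the number of successes in $N$ draws from a P\'olya urn with initial
weights $a$ and $b$. Conditioning on the first $B$ draws gives
$$
h_{B-1}(k)-h_B(k)=P_B(k)\,\frac{a+k}{a+b+B}.
$$
As a function of $k$, this is proportional to $(a+1)_k(b)_{B-k}/(k!\,(B-k)!)$. Part (ii) now follows
from Theorem \ref{t3}(iii) and Vandermonde's identity.

For (iii), $\mathfrak l_r$ is the time at which the same system with $N+1$ places first becomes
full. The number of free places in that system starts at $N+1-r$. It evolves as a queue of the
present type, with $(\mu,\varkappa,a)$ and $(\nu,\delta,b)$ interchanged. Apply (ii) to that queue.
\end{proof}

\end{document}
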